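# Tight Approximation Bounds for Constraint-Aware Role Mining

Claude

*Autonomous unpublished manuscript*

**Abstract**—Extended Boolean matrix decomposition (EBMD) models role mining with negative authorizations. Lu, Vaidya, Atluri, and Hong proved that assigning given roles, positively or negatively, with at most a given number of errors is NP-complete. We study the approximability of this problem, partial CRM I, when each permission occurs in at most $f\ge 2$ roles. We give a deterministic $(f^2-f+1)$-approximation algorithm. For every fixed $f$, no smaller constant is achievable in polynomial time, assuming the Unique Games Conjecture and P $\ne$ NP. Without the conjecture, every constant ratio below $f^2-f-1$ is NP-hard for fixed $f\ge3$. The same bounds hold when over-assignments are forbidden. We also study the primary problem, in which the roles are unknown. For every $\varepsilon>0$, the minimum number of roles in an exact EBMD of an $n\times n$ matrix is NP-hard to approximate within $n^{1-\varepsilon}$. This exponent is optimal, and the result needs no conjecture.

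**Index Terms**—RBAC, constraint-aware role mining, EBMD, approximation algorithms, hardness of approximation.

## 1 Introduction

In role-based access control, users receive permissions through roles. Role mining tries to recover such roles from an existing user-to-permission matrix. Its usual model is Boolean matrix decomposition (BMD), in which a user holds the union of the assigned roles.

Real policies also contain exceptions and prohibitions. To capture these, Lu, Vaidya, Atluri, and Hong [14] allow negative authorizations, which override positive ones. They call the resulting model extended Boolean matrix decomposition (EBMD), and the mining task constraint-aware role mining (CRM).

Negative authorizations can shorten a policy exponentially. Suppose that each of $n$ users holds one private permission. BMD needs $n$ roles. With EBMD, number the permissions in binary and create one role for each bit position and bit value. Give every user a role containing all permissions, and assign negatively the roles that disagree with that user's number. This takes $2\lceil\log_2 n\rceil+1$ roles. Lower bounds on the number of roles therefore do not automatically pass from BMD to EBMD.

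The complexity analysis in [14] concerns subproblems in which one factor of the decomposition is given. Its first theorem shows that partial CRM I, the problem of assigning given roles with signs, is NP-complete. Its second treats the conservative version, which forbids over-assignments. The algorithms proposed there are heuristics without approximation guarantees.

We strengthen this analysis in three ways. Let $f$ bound the number of given roles that contain any one permission.

1. Partial CRM I and its conservative version have a polynomial-time $(f^2-f+1)$-approximation (Theorem 4).
2. For each fixed $f\ge2$, every smaller constant is NP-hard under the Unique Games Conjecture (Theorem 2). Without the conjecture, both problems are NP-hard already for $f=2$, and every constant below $f^2-f-1$ is NP-hard for $f\ge3$ (Theorem 1). Ratio $f$ is achievable without negative authorizations, so allowing them makes the dependence on $f$ quadratic.
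3. When the roles are unknown, the following two cases are NP-hard to distinguish for every $\varepsilon>0$ (Theorem 3). In the first, $n^\varepsilon$ ordinary roles reproduce all $n$ users. In the second, every EBMD with $r$ roles reproduces at most $rn^\varepsilon$ users. Reproducing $r$ users with $r$ roles is always possible.

The first two results determine the dependence on $f$. We do not improve the known hardness ratio of partial CRM I as a function of the input size alone.

## 2 Extended Boolean Matrix Decomposition

Rows represent users and columns represent permissions. We write $[n]=\{1,\dots,n\}$.

**Definition 1 (EBMD product).** Let $B$ be an $m\times k$ matrix and $C$ a $k\times n$ matrix, one with entries in $\{-1,0,1\}$ and the other with entries in $\{0,1\}$. The $(u,v)$ entry of $B\odot C$ is 1 if some $l$ has $B_{ul}C_{lv}=1$ and no $l$ has $B_{ul}C_{lv}=-1$. Otherwise it is 0. The number of roles is $k$.

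A signed $B$ represents negative role assignments, and a signed $C$ represents negative permissions. If both matrices are Boolean, this is the BMD product.

A *rectangle* is a set $X\times Y$ of user-permission pairs. A matrix has an exact BMD with $k$ roles if and only if its ones form a union of $k$ rectangles. For EBMD we have the following.

**Property 1.** The set of ones of $B\odot C$ is a union of $k$ *allow rectangles* minus a union of $k$ *deny rectangles*.

Indeed, only one factor is signed. For each $l$, the pairs with $B_{ul}C_{lv}=1$ therefore form a rectangle, as do the pairs with $B_{ul}C_{lv}=-1$. Either rectangle may be empty.

## 3 Problems

### 3.1 Primary Problems

**Problem 1 (CRM).** Given a Boolean matrix $A$ and an integer $k$, find an EBMD with $k$ roles that minimizes $\|A-B\odot C\|_1$.

**Problem 2 (Conservative CRM).** Solve Problem 1 subject to $B\odot C\le A$ entrywise.

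A decomposition *serves* a user if it reproduces that user's row of $A$ exactly.

### 3.2 Subproblems

When $A$ and a Boolean matrix $C$ are given, the rows of $B$ can be chosen independently. It is thus enough to consider one user. Call that user's permissions *blue* and all other permissions *red*.

**Problem 3 (Partial CRM I).** Given roles $S_1,\dots,S_k$, choose disjoint sets $P,N\subseteq[k]$ of positive and negative roles. The granted permissions are
$$\bigcup_{j\in P}S_j\ \setminus\ \bigcup_{j\in N}S_j .$$
Minimize the *error*, which is the number of blue elements not granted plus the number of red elements granted.

**Problem 4 (Conservative partial CRM I).** Solve Problem 3 subject to granting no red element.

An instance has *frequency at most $f$* if each element lies in at most $f$ roles. Copies of an element lie in the same roles, so they are all granted or all withheld.

## 4 Computational Complexity Analysis

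All reductions are deterministic and run in polynomial time. Published results are stated as Facts.

### 4.1 Partial CRM I

We begin with hypergraph vertex cover, which asks for a smallest vertex set meeting every edge.

**Fact 1 (Dinur, Guruswami, Khot, and Regev [6]).** For every $h\ge3$ and $\varepsilon>0$, vertex cover in $h$-uniform hypergraphs is NP-hard to approximate within $h-1-\varepsilon$.

**Theorem 1.** *Fix $f\ge2$. With frequency at most $f$, Problems 3 and 4 are at least as hard to approximate as vertex cover in $f(f-1)$-uniform hypergraphs. In particular, they are NP-hard for $f=2$. For $f\ge3$ and every $\varepsilon>0$, they are NP-hard to approximate within $f^2-f-1-\varepsilon$.*

*Proof.* Let $(V,E)$ be the hypergraph. Split each edge $e$ into groups $e_1,\dots,e_f$ of $f-1$ vertices. Create a blue element $\beta_v$ for each vertex $v$. For each edge $e$, create a block $\mathcal B_e$ of $|V|+1$ blue elements and blocks $\mathcal R_{e,1},\dots,\mathcal R_{e,f}$ of $|V|+1$ red elements each. The roles are
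$$\{\beta_v\},\qquad D_v=\{\beta_v\}\cup\bigcup_{(e,i):\,v\in e_i}\mathcal R_{e,i},\qquad G_{e,i}=\mathcal B_e\cup\mathcal R_{e,i}.$$
Each $\beta_v$ lies in two roles, and every other element lies in $f$ roles.

Given a vertex cover $W$, assign $D_v$ negatively for $v\in W$. Assign positively every role $\{\beta_v\}$ and every $G_{e,i}$ with $e_i\cap W\ne\emptyset$. No red element is granted. The only blue elements lost are the $\beta_v$ with $v\in W$.

Conversely, take any assignment with error at most $|V|$. It is correct on every block. For each edge $e$, some $G_{e,i}$ is then positive. The block $\mathcal R_{e,i}$ must be cancelled, so $D_v$ is negative for some $v\in e_i$. Hence $\{v: D_v\text{ is negative}\}$ is a vertex cover. Its size is at most the error, because each of its vertices loses $\beta_v$. If the error exceeds $|V|$, then $V$ itself is a cover of size at most the error. The optima are therefore equal, and approximate solutions transfer. □

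To reach the exact constant, we make every role serve both to grant and to cancel. We reduce from unique games.

A *unique game* consists of a bipartite multigraph $(U,V,E)$ and a permutation $\pi_e$ of $[L]$ for each edge. A labeling $\lambda:U\cup V\to[L]$ satisfies $e=(u,v)$ if $\pi_e(\lambda(u))=\lambda(v)$.

**Fact 2 (Khot and Regev [12]; see also [1]).** Assume the Unique Games Conjecture [11]. For every $\eta>0$ there is an $L$ for which the following cases are NP-hard to distinguish, in games where all vertices of $V$ have the same degree:

- Some labeling satisfies all edges incident to a set $V'\subseteq V$ with $|V'|\ge(1-\eta)|V|$.
- No labeling satisfies more than an $\eta$ fraction of the edges.

We also need low-degree influences. Give a finite set $\Omega$ the uniform measure, and let $F=\sum_{S\subseteq[L]}F_S$ be the Efron–Stein decomposition of $F:\Omega^L\to[0,1]$. Put
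$$\operatorname{Inf}^{\le d}_i(F)=\sum_{S\ni i,\ |S|\le d}\|F_S\|_2^2 .$$
Each such influence is convex in $F$ and is at most 1. Their sum over $i$ is at most $d$.

**Fact 3 (Mossel [17]).** Let $\mu$ be a distribution on $\Omega^f$ with uniform marginals, whose support is connected under changes of one entry. For every $\delta>0$ there are $\kappa>0$ and $d$, independent of $L$, with the following property. If $F:\Omega^L\to[0,1]$ has $\mathbb E F\ge\delta$ and $\operatorname{Inf}_i^{\le d}(F)<\kappa$ for all $i$, then
$$\mathbb E\prod_{j=1}^f F(y^j)>0 .$$
Here the tuples $(y^1_i,\dots,y^f_i)$, $i\in[L]$, are drawn independently from $\mu$.

**Theorem 2.** *Assume the Unique Games Conjecture. Fix $f\ge2$ and $0<\varepsilon<1/3$, and let $\rho=f^2-f+1$. For instances of frequency at most $f$ with $b$ blue elements, the following cases are NP-hard to distinguish:*

- *Some conservative assignment has error at most $(1/\rho+\varepsilon)b$.*
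- *Every assignment has error at least $(1-\varepsilon)b$.*

*Consequently, under the conjecture, Problems 3 and 4 are NP-hard to approximate within any constant smaller than $f^2-f+1$.*

*Proof.* Let $t=\lceil1/\varepsilon\rceil$. Let $\Omega$ be the disjoint union of a set $\Omega_0$ of size $t+1$ and sets $\Omega_1,\dots,\Omega_f$ of size $t(f-1)$ each. Then $|\Omega|=t\rho+1$. Symbols in $\Omega_0$ have sign $-$, symbols in $\Omega_1$ have sign $+$, and all others have sign $0$.

Let $\sigma$ be a permutation of $\Omega$ that fixes $\Omega_0$ and cyclically permutes the sets $\Omega_1,\dots,\Omega_f$. It acts on strings entrywise. Call a tuple in $\Omega^f$ *safe* if some entry has sign $-$ or no entry has sign $+$.

*A distribution on safe tuples.* Define $\mu$ in three steps.

1. With probability $f/\rho$, put sign $-$ in a uniformly random position and sign $+$ in all other positions. With the remaining probability $(f-1)^2/\rho$, put sign $0$ everywhere.
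2. Independently overwrite each sign by $-$ with probability $1/|\Omega|$.
3. Independently replace each sign by a uniformly random symbol of that sign.

Every resulting tuple is safe. In each position, the signs $-,+,0$ have probabilities
$$\frac{t+1}{|\Omega|},\qquad \frac{t(f-1)}{|\Omega|},\qquad\frac{t(f-1)^2}{|\Omega|},$$
so the marginals are uniform. By Step 2, we can replace the entries of any supported tuple, one at a time, by a fixed symbol of $\Omega_0$ without leaving the support. The support is therefore connected.

Apply Fact 3 with $\delta=\varepsilon/(2f)$ to obtain $\kappa$ and $d$. Take a game from Fact 2 with
$$\eta<\min\{\varepsilon/2,\ \delta\kappa^2/(4d)\}.$$

*Construction.* There is a role $S_{v,x}$ for each $v\in V$ and $x\in\Omega^L$. For each such pair there is also a blue element $\beta_{v,x}$, which lies in the roles $S_{v,\sigma^j x}$ for $0\le j<f$. Thus there are $b=|V||\Omega|^L$ roles and $b$ blue elements. Each role contains at most $f$ blue elements.

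Now take any $u\in U$ and any edges $e_j=(u,v_j)$, $j\in[f]$, with repetitions allowed. Take any strings $x^1,\dots,x^f$ such that
$$\big(x^1_{\pi_{e_1}(i)},\dots,x^f_{\pi_{e_f}(i)}\big)\ \text{is safe for every }i\in[L].\tag{1}$$
For each such choice, create a block of $b$ red elements lying in exactly the roles $S_{v_1,x^1},\dots,S_{v_f,x^f}$. The frequency is at most $f$. The size is polynomial because $f$, $\Omega$, and $L$ are fixed.

*Completeness.* Let $\lambda$ and $V'$ be as in the first case of Fact 2. For $v\in V'$, give $S_{v,x}$ the sign of $x_{\lambda(v)}$, where sign $0$ means unassigned. Make all other roles negative.

Consider a red block. If some $v_j$ lies outside $V'$, the block is cancelled. Otherwise its roles have the signs of the tuple (1) at $i=\lambda(u)$. That tuple is safe, so the block is not granted.

If $v\in V'$ and $x_{\lambda(v)}\notin\Omega_0$, then one role containing $\beta_{v,x}$ is positive and none is negative. The error is therefore at most
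$$\Big(\eta+\frac{t+1}{t\rho+1}\Big)b\le\Big(\frac1\rho+\varepsilon\Big)b .$$

*Soundness.* Suppose that an assignment has error less than $(1-\varepsilon)b$. It grants no red block, and it grants more than $\varepsilon b$ blue elements. Hence at least an $\varepsilon/f=2\delta$ fraction of the roles are positive.

Let $F_v(x)$ be the indicator that $S_{v,x}$ is positive. For each nonisolated $u\in U$, define
$$F_u(y)=\mathbb E_{e=(u,v)}\,F_v(y\circ\pi_e^{-1}),$$
where $e$ is a uniformly random edge at $u$. Choose $u$ as the endpoint of a uniformly random edge. By regularity, $\mathbb E_u\mathbb E F_u\ge2\delta$. Call $u$ *good* if $\mathbb EF_u\ge\delta$. Then $u$ is good with probability at least $\delta$.

For every $u$, we have $\mathbb E\prod_jF_u(y^j)=0$ under the distribution of Fact 3. Otherwise some choice satisfying (1) would have all its roles positive, and its red block would be granted. By Fact 3, each good $u$ thus has a coordinate $i_u$ with $\operatorname{Inf}_{i_u}^{\le d}(F_u)\ge\kappa$. By convexity, at least a $\kappa/2$ fraction of the edges $e=(u,v)$ at a good $u$ satisfy
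$$\pi_e(i_u)\in J_v:=\{i:\operatorname{Inf}_i^{\le d}(F_v)\ge\kappa/2\}.$$
Moreover, $|J_v|\le2d/\kappa$.

Label each good $u$ by $i_u$, and label each $v$ uniformly at random from $J_v$ when this set is nonempty. Choose the other labels arbitrarily. The expected fraction of satisfied edges is at least
$$\delta\cdot\frac\kappa2\cdot\frac{\kappa}{2d}>\eta .$$
This is impossible in the second case of Fact 2. □

### 4.2 The Primary Problems

We now let the roles be unknown. The plan is to start from a matrix that is hard for BMD and add a few rectangles of ones, which we call a *mask*. The mask forces every deny rectangle to have a short side. It must also be locally sparse, so that the original hardness survives.

Write $\chi$ for the chromatic number and $\alpha$ for the independence number. The next gap is the one established in the proof of inapproximability of chromatic number.

**Fact 4 (Feige and Kilian [7], derandomized by Zuckerman [21]).** For every small $\theta>0$, it is NP-hard to distinguish $n$-vertex graphs with $\chi\le n^\theta$ from those with $\alpha\le n^\theta$.

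For a graph $G$, let $Z_G$ be the set of ordered pairs of nonadjacent vertices, including all pairs $(u,u)$. The following lemma is the graph product argument of Chalermsook et al. [5]. We prove the form that we need.

**Lemma 1.** *For every small $\theta>0$, it is NP-hard to distinguish $n$-vertex graphs $G$ for which $Z_G$ is a union of at most $n^\theta$ rectangles from those with $\alpha(G)\le n^\theta$.*

*Proof.* Take $G_0$, on $n_0$ vertices, from Fact 4 with parameter $\theta/3$. Let $d=\lceil3/\theta\rceil$. The vertices of $G$ are the $n=n_0^d$ tuples of length $d$ over $V(G_0)$. Two distinct tuples are adjacent if their entries at the first position where they differ are adjacent in $G_0$.

In an independent set of $G$, the possible next entries after any fixed prefix are independent in $G_0$. Hence $\alpha(G)\le\alpha(G_0)^d$, which handles the second case.

In the first case, fix a proper coloring of $G_0$ with $\chi\le n_0^{\theta/3}$ colors. For each sequence of $d$ colors, take the rectangle $X\times X$, where $X$ consists of the tuples with that color sequence. These rectangles lie in $Z_G$ and cover the diagonal.

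Next, choose a position $i$, colors for the first $i-1$ positions, and a vertex $w$ of $G_0$. As rows, take the tuples with these colors and with $i$th entry $w$. As columns, take the tuples with these colors whose $i$th entry is distinct from and nonadjacent to $w$. A row and a column first differ either at two vertices of the same color or at position $i$. So this rectangle lies in $Z_G$. Every off-diagonal pair of $Z_G$ lies in such a rectangle.

The total number of rectangles is at most $\chi^d+dn_0\chi^{d-1}\le(d+1)n^{2\theta/3}$. This is at most $n^\theta$ for large $n$. □

The mask is built from a somewhere condenser.

**Fact 5 (Barak et al. [2]; Zuckerman [21]).** For every $\gamma\in(0,1)$ there is a constant $c$ with the following property. For all large $\nu$, there are polynomial-time computable maps $g_1,\dots,g_c:\{0,1\}^\nu\to\{0,1\}^{\nu'}$, where $\nu'=\Omega(\nu)$. Whenever $W$ has min-entropy at least $\gamma\nu$, the distribution of $(g_1(W),\dots,g_c(W))$ is within statistical distance $2^{-\Omega(\nu)}$ of a mixture of distributions, each having some block of min-entropy at least $0.9\nu'$.

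**Lemma 2 (Mask).** *For every $\delta\in(0,1)$ there is an integer $s\ge2$ such that, for all large $n$, one can construct in time polynomial in $n$ a set $H\subseteq[n]\times[n]$ with these properties:*

*(a) $H$ is a union of at most $n^\delta$ rectangles.*

*(b) $H$ meets every rectangle $X\times Y$ with $|X|,|Y|\ge n^\delta$.*

*(c) The graph joining distinct $u,v$ whenever $(u,v)\in H$ or $(v,u)\in H$ has no clique of size $s$.*

*Proof.* Embed $[n]$ in $\{0,1\}^\nu$ with $\nu=\lceil\log_2n\rceil$, and apply Fact 5 with $\gamma=\delta/2$. Put $M=2^{\nu'}$ and $K=\lceil2^{\gamma\nu}\rceil=O(n^{\delta/2})$. For large $n$, every $X\subseteq[n]$ with $|X|\ge K$ satisfies
$$|g_i(X)|\ge M^{0.9}/2\quad\text{for some }i.\tag{2}$$
To see this, let $W$ be uniform on $X$. The output always lies in $\prod_i g_i(X)$. Some component of the mixture therefore gives this product probability at least $1/2$, and its high-entropy block satisfies (2). Taking $|X|=K$ in (2) shows that $M=O(n^{5\delta/9})$. Also, $M$ tends to infinity with $n$.

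Choose a prime $q$ with $\sqrt M\le q\le2\sqrt M$, and embed $\{0,1\}^{\nu'}$ in $\mathbb F_q^2$. For $p,\ell\in\mathbb F_q^2$, put
$$\phi(p,\ell)=p_2+\ell_2-p_1\ell_1 .$$
For fixed $t$, the relation $\phi(p,\ell)=t$ is incidence between points $p$ and nonvertical lines $\ell$. Each point lies on $q$ of the $q^2$ lines, and two distinct points lie on at most one common line.

If $S\times T$ contains no incidence, then
$$|S||T|\le q^3.\tag{3}$$
Indeed, the number of points of a nonempty $S$ on a random line has mean $|S|/q$ and variance at most $|S|/q$. By Chebyshev's inequality, it is zero with probability at most $q/|S|$.

A *type* is a triple $(i,j,t)\in[c]\times[c]\times\{0,1,2\}$. An element $u\in[n]$ *admits* this type if $\phi(g_i(u),g_j(u))\ne t$. Put $(u,v)$ in $H$ if both $u$ and $v$ admit some type $(i,j,t)$ for which
$$\phi(g_i(u),g_j(v))=t .$$

For (a), fixing the type and the value of $g_i(u)$ gives a rectangle. There are at most $3c^2M\le n^\delta$ of these.

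For (b), note that for each $(i,j)$ an element rejects at most one value of $t$. There are thus at most $4^{c^2}$ possible sets of admitted types. Pass to subsets $X'\subseteq X$ and $Y'\subseteq Y$, of size at least $n^\delta/4^{c^2}\ge K$, on each of which this set is constant. By (2), there are $i,j$ with
$$|g_i(X')|\,|g_j(Y')|\ge M^{1.8}/4>8M^{1.5}\ge q^3 .$$
For one of the three values of $t$, the type $(i,j,t)$ is admitted throughout $X'\cup Y'$. By (3), some pair of $X'\times Y'$ lies in $H$.

For (c), color each pair $u<v$ of a clique by a direction in which it belongs to $H$ and by a type witnessing this. There are $6c^2$ colors. By Ramsey's theorem, there is a constant $s$ such that a clique of size $s$ contains four vertices whose pairs all have one color. After reversing their order if necessary, we obtain $u_1,\dots,u_4$, all admitting one type $(i,j,t)$, with the following property. The point $p^a=g_i(u_a)$ lies on the line $\ell^{a'}=g_j(u_{a'})$ whenever $a<a'$.

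Since the type is admitted, $p^a$ does not lie on $\ell^a$. The line $\ell^2$ contains $p^1$ but not $p^2$, so $p^1\ne p^2$. The point $p^3$ lies on $\ell^4$ but not on $\ell^3$, so $\ell^3\ne\ell^4$. Yet $p^1$ and $p^2$ both lie on both $\ell^3$ and $\ell^4$, a contradiction. □

**Theorem 3.** *Fix $0<\varepsilon<1/2$. For $A\in\{0,1\}^{n\times n}$, the following cases are NP-hard to distinguish:*

- *$A$ has an exact BMD with at most $n^\varepsilon$ roles.*
- *For every $r\ge1$, every EBMD with $r$ roles serves at most $rn^\varepsilon$ users, whichever factor is signed.*

*Proof.* Put $\delta=\varepsilon/2$, and let $s$ be given by Lemma 2. Take $G$ from Lemma 1 with a constant $\theta\le\varepsilon/(2s)$. We may assume that its number $n$ of vertices is large. Identify both users and permissions with the vertices, and construct the mask $H$. Let the ones of $A$ be $Z_G\cup H$.

In the first case of Lemma 1, these ones form a union of at most $n^\theta+n^\delta\le n^\varepsilon$ rectangles.

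Now suppose that $\alpha(G)\le n^\theta$. Consider an EBMD with $r$ roles, and let $U$ be the set of users it serves. Intersect its allow and deny rectangles from Property 1 with $U\times U$.

A deny rectangle now contains no one of $A$, so it misses $H$. By Lemma 2(b), one of its sides has fewer than $n^\delta$ vertices. Delete such a side from $U$ for each deny rectangle. The remaining set $U'$ has $|U'|\ge|U|-rn^\delta$, and $U'\times U'$ meets no deny rectangle.

Every diagonal entry of $A$ is 1. Hence $U'$ is covered by the $r$ sets $I=X\cap Y\cap U'$, where $X\times Y$ ranges over the allow rectangles.

Fix such an $I$. All pairs in $I\times I$ are granted to served users, so they are ones of $A$. Every edge of $G$ inside $I$ must therefore belong to $H$. By Lemma 2(c), $G[I]$ has no clique of size $s$. The Erdős–Szekeres bound on Ramsey numbers gives
$$|I|<\binom{\alpha(G)+s-1}{s-1}\le(2n^\theta)^{s-1}.$$
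Thus $|U|\le r\big(n^\delta+(2n^\theta)^{s-1}\big)\le rn^\varepsilon$ for large $n$. □

**Corollary 1.** *Fix $0<\varepsilon<1$. The minimum number of roles in an exact EBMD of an $n\times n$ matrix is NP-hard to approximate within $n^{1-\varepsilon}$. Unless P $=$ NP, Problems 1 and 2 have no polynomial-time algorithm with a finite approximation ratio, even if it may exceed the role budget by a factor of $n^{1-\varepsilon}$.*

*Proof.* Apply Theorem 3 with $\varepsilon/3$, and put $k=\lfloor n^{\varepsilon/3}\rfloor$. In the first case, $k$ roles give error zero. In the second, at most $kn^{1-\varepsilon}$ roles serve at most $n^{1-\varepsilon/3}<n$ users, so the error is positive. □

The exponent cannot be increased, since one role per user always gives an exact decomposition.

## 5 Algorithms

The constant in Theorem 2 has a simple explanation. A blue element may lie in $f$ roles, each containing a red element. Each of these red elements may be cancelled by $f-1$ other roles, each containing a further blue element. A conservative assignment must then lose one of $1+f(f-1)$ blue elements. We now match this constant, including when red errors are allowed.

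Let $T_e=\{j:e\in S_j\}$. We use variables $y_j$ for positive roles, $z_j$ for negative roles, and $x_e$ for errors, all in $[0,1]$:
$$
\begin{aligned}
\text{minimize}\quad&\sum_e x_e\\
\text{subject to}\quad&z_j\le x_e&&(e\text{ blue},\ j\in T_e),\\
&x_e+\sum_{j\in T_e}y_j\ge1&&(e\text{ blue}),\\
&y_p\le x_e+\sum_{j\in T_e\setminus\{p\}}z_j&&(e\text{ red},\ p\in T_e).
\end{aligned}\tag{4}
$$
For the conservative problem, add $x_e=0$ for every red $e$.

**Algorithm 1. Partial CRM I and its conservative version**

*Input:* An instance of frequency at most $f$, where $f\ge2$.

*Output:* Sets $P$ and $N$.

1. Compute an optimal solution of (4).
2. For each $\theta\in(0,1/f]$ that equals $1/f$, some $y_j$, or some $(f-1)z_j$, form
$$N_\theta=\{j:(f-1)z_j\ge\theta\},\qquad P_\theta=\{j:y_j\ge\theta\}\setminus N_\theta .$$
3. Return the pair with the smallest error.

**Theorem 4.** *Algorithm 1 is a deterministic polynomial-time $(f^2-f+1)$-approximation for Problems 3 and 4 with frequency at most $f$. The bound $f\ge2$ need not be constant.*

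*Proof.* The indicators of the positive roles, negative roles, and errors of any assignment satisfy (4). The value of the linear program is thus at most the optimum, in both versions.

Choose $\theta$ uniformly from $(0,1/f]$. Step 2 lists every pair $(P_\theta,N_\theta)$ that can arise, so it suffices to bound the expected error.

Let $e$ be blue. If a negative role contains $e$, then $\theta\le(f-1)x_e$ by the first constraint. This has probability at most $f(f-1)x_e$. If $e$ is lost although no negative role contains it, then $y_j<\theta$ for all $j\in T_e$. The second constraint gives $\theta>(1-x_e)/f$, which has probability $x_e$. So $e$ is an error with probability at most $(f^2-f+1)x_e$.

Let $e$ be red. We may assume that $T_e\neq\emptyset$. Let $y^*$ and $z^*$ be the largest values of $y_j$ and $z_j$ over $T_e$. If $e$ is granted, then
$$(f-1)z^*<\theta\le y^*\le x_e+(f-1)z^*,$$
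where the last inequality follows from the third constraint. This confines $\theta$ to an interval of length $x_e$. The probability is at most $fx_e\le(f^2-f+1)x_e$. If $x_e=0$, the interval is empty. In the conservative version, every listed pair is therefore feasible.

Summing over all elements proves the theorem. □

Applying the algorithm row by row gives the same ratio for any number of users. If negative roles are disallowed, set every $z_j$ to zero. The same proof then gives ratio $f$.

## 6 Related Work

Vaidya, Atluri, and Guo [20] formalized role mining and proved it NP-complete. The CRM problems and the NP-completeness theorems that we strengthen are due to Lu et al. [14]. Their reduction for partial CRM I uses permissions that lie in every role, so it does not bound the frequency. Uzun et al. [19] give optimization models and a heuristic for mining with negative assignments. Masoumzadeh, Narendran, and Iyer [15] study the different question of converting between rule-based policy languages with negation or denial.

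For unrestricted frequency, Miettinen [16] proved hardness within $2^{\log^{1-\varepsilon}b}$ for positive-negative partial set cover with $b$ blue elements. This is the assignment problem without negative roles. Bshouty and Burroughs [4] prove hardness for related problems of maximizing agreement under one-sided error. Approximation in terms of frequency for covering with submodular costs is studied by Iwata and Nagano [8]. Kar, Saha, and Sahu [9] give parameterized approximation schemes for bounded frequency when few sets may be selected.

We do not treat partial CRM II, the other subproblem of [14], in which the signed factor is given. At bounded frequency it is a Boolean constraint problem of the kind classified by Khanna et al. [10]. In partial CRM I, each role has three states.

The closest predecessor of Theorem 3 is the $n^{1-\varepsilon}$ hardness of biclique cover, or equivalently exact BMD, by Chalermsook et al. [5]. Theorem 3 implies that bound. It also permits the algorithm to use negative authorizations and to serve only some of the users.

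Several of our methods come from earlier work. Rounding with one shared random threshold is standard; see [3]. The proof of Theorem 2 follows the long-code method of Khot and Regev [12] and its development for strict constraints by Kumar et al. [13]. Using somewhere condensers to construct Ramsey-type graphs goes back to Barak et al. [2]. To our knowledge, the new ingredients are the signed-role test with its matching rounding, and the use of a clique-free mask to neutralize deny rectangles.

## 7 Conclusions

With each permission in at most $f$ roles, partial CRM I and its conservative version can be approximated within $f^2-f+1$. For fixed $f\ge2$, every smaller constant is NP-hard under the Unique Games Conjecture. For $f\ge3$, our hardness bound without that conjecture is lower by an additive 2. When the roles must also be found, minimizing their number is NP-hard to approximate within $n^{1-\varepsilon}$, so negative authorizations leave the optimal hardness exponent of ordinary role mining unchanged.
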